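# Learning Long-Term Causal Mechanisms without Surrogacy: An Exact Criterion for Two-Sample Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Problem definition.** Programs are often evaluated by combining an experiment that lacks the long-term outcomes with an observational sample that lacks the treatment. Anderer, Kaynar, and Mitrofanov (2026) prove that such data determine the causal graph up to Markov equivalence, provided the treatment has no direct effect on any long-term outcome. We ask when this surrogacy assumption can be dropped. **Methodology/results.** We allow any number of outcomes and an unknown set of direct effects. For categorical variables with at least three levels, a binary treatment, and almost all parameters, we give a graphical criterion under which the two samples determine the equivalence class, the joint distribution, and every long-term effect. The criterion is exact: when it fails, there are state spaces on which no method recovers both the class and the effects. Under a simpler sufficient condition, a closed-form algorithm achieves recovery and also allows binary variables. **Managerial implications.** If the observational population contains unlabeled program participants, surrogacy can often be checked, and its failure corrected. One treatment-responsive variable with three levels that directly affects no long-term outcome is enough, and the analyst need not know which variable it is.

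*Key words:* causal structure learning; surrogates; long-term effects; data combination; generic identification

## 1. Introduction

An anti-poverty program is usually renewed or redesigned long before its lasting effects can be measured. A common response is to combine two samples. An experiment links the treatment to short-term variables, and an observational sample links those variables to long-term outcomes.

Anderer, Kaynar, and Mitrofanov (2026), henceforth AKM, use this design to learn the mechanism behind a program. Their Theorem 1 states that their COMB-PC algorithm returns a set of directed acyclic graphs (DAGs) containing the true graph, all Markov equivalent to it. The theorem assumes *surrogacy*: no edge runs from the treatment to a long-term outcome. COMB-PC deletes these edges before it runs any test.

Their application, Uganda's Youth Opportunities Program, shows what is at stake. A grant could affect assets nine years later through a channel that no interim survey recorded. COMB-PC would then omit that channel, and it could credit the effect to a variable that plays no causal role. This leads to our research question: for which causal graphs do the two samples determine the mechanism and the long-term effects when surrogacy is not assumed?

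We answer it by treating the observational population as a mixture of treated and untreated people. The experiment reveals the probability that a person with given short-term measurements was treated. A direct effect then shows up in the way the outcome distribution varies with this probability. We show that exactly two graphical configurations can prevent recovery.

### 1.1. Contributions

- *Structure learning without surrogacy.* For every graph that avoids the two configurations, we recover the Markov equivalence class, including the direct edges, together with the joint distribution (Theorem 1). There is no restriction on degrees, on functional form, or on the edges among outcomes.
- *A matching converse.* The first configuration prevents recovery of the class. The second prevents recovery of a long-term effect, on suitable state spaces, even when the graph is known (Theorem 2).
- *Closed-form recovery.* Under a simpler condition, an explicit algorithm reconstructs the joint distribution for arbitrary numbers of levels (Theorem 3). This condition is also necessary when there is one outcome, or when surrogacy is true but not assumed.

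Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents the criterion and the main theorems. Section 5 treats long-term effects, and Section 6 concludes.

## 2. Literature Review

Three lines of work bear on our question.

*Long-term effects from two samples.* The surrogate index of Athey et al. (2025) identifies long-term effects under surrogacy, and that paper also bounds the bias caused by violations. Hung and Chen (2026) use proxies to allow unobserved confounding. Liu and Ghassami (2026) allow a direct effect, given a designated instrument for the short-term variable and an additive outcome model. The idea that an exclusion restriction can identify a regression on a variable recorded in another sample appears in Cross and Manski (2002), and formula (2) below is an instance of it. These papers take the causal structure as given. We learn it.

*Discovery from overlapping samples.* Tillman and Spirtes (2011), Bang and Didelez (2025), and AKM combine conditional independence information across samples. Such information cannot separate the two graphs in Example 1 below. Huang et al. (2020) go beyond it by assuming linear non-Gaussian equations. We use unrestricted probability tables.

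*Graphical models with a discrete hidden variable.* Three conditionally independent measurements generically identify a two-component mixture (Kruskal 1977, Allman et al. 2009), whereas two do not (Hall and Zhou 2003). Our converse adapts the latter phenomenon to DAGs. For known graphs, Stanghellini and Vantaggi (2013) characterize local identification of undirected models with one hidden binary variable. Allman et al. (2015) treat DAGs with up to four observed variables, and Gordon et al. (2023) treat large sparse DAGs. The closest work on unknown graphs is Mazaheri et al. (2026), who use rank tests, following Anandkumar et al. (2012), when the hidden variable is known to be a parent of every observed variable. Our Lemma 4 and Theorem 1(i) adapt that test. The new results are Theorem 1(ii) and its converse, in which the children of the hidden treatment must also be learned.

## 3. Problem Setup

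Following AKM, let $\mathbf X$ be the baseline covariates, $W\in\{0,1\}$ the treatment, $\mathbf S$ the short-term variables, and $\mathbf Y=\{Y_1,\dots,Y_q\}$ the real-valued long-term outcomes. Put $\mathbf Z=\mathbf X\cup\mathbf S$. The experiment records $(\mathbf Z,W)$, and the observational sample records $(\mathbf Z,\mathbf Y)$. Every variable has finitely many levels, and at least two. We write $\|\mathbf A\|$ for the number of joint levels of $\mathbf A$, and $[j]=\{1,\dots,j\}$.

A DAG is *admissible* if no edge points backward in the stage order $\mathbf X\prec W\prec\mathbf S\prec\mathbf Y$ and $W$ has a child in $\mathbf S$. Edges $W\to Y_j$ are allowed. A *model* $(\mathcal G,\theta)$ consists of an admissible DAG and positive conditional probability tables. Its joint law is $P_\theta$. After one entry is dropped from each table row, $\theta$ ranges over an open set $\Theta_{\mathcal G}$.

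### 3.1. Identifying Assumptions

**Assumption 1 (Shared Mechanism).** *The observational population follows a causal model $(\mathcal G^*,\theta^*)$ with law $P^*$. The experimental population has the same tables, except that $W$ is assigned with a probability in $(0,1)$ that depends only on $\mathbf X$.*

**Assumption 2 (Generic Parameters).** *The parameter $\theta^*$ is generic, meaning that its coordinates are algebraically independent over $\mathbb Q$.*

Assumption 1 retains the causal Markov and sufficiency conditions of AKM. It also requires both treatment values to occur in the observational population, in unknown proportions. If nobody there were treated, the outcome tables under treatment would enter neither sample.

Assumption 2 excludes a set of Lebesgue measure zero and implies faithfulness. Once surrogacy is dropped, faithfulness alone is not enough.

**Example 1.** Let the true graph be $S\leftarrow W\to Y$, and let $\rho(s)=P^*(W=1\mid s)$. The law $P^*(w,s)P^*(y\mid s)$ produces the same two samples and is faithful to the chain $W\to S\to Y$. COMB-PC returns this chain, although $S$ has no effect on $Y$. The surrogate index returns the true effect multiplied by $\operatorname{Var}\rho(S)/\operatorname{Var}W$. However, $P^*(y\mid s)$ is affine in $\rho(s)$. If $S$ has at least three levels, a generic chain does not have this property.

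The *two-sample law* of a model is
$$D_{\mathcal G}(\theta)=\big(P_\theta(\mathbf z,w),\,P_\theta(\mathbf z,\mathbf y)\big).$$
The samples identify $D^*=D_{\mathcal G^*}(\theta^*)$, because the experiment gives $P^*(\mathbf s\mid\mathbf x,w)$ and
$$P^*(W=1\mid\mathbf x)=\frac{P^*(\mathbf s\mid\mathbf x)-P^*(\mathbf s\mid\mathbf x,0)}{P^*(\mathbf s\mid\mathbf x,1)-P^*(\mathbf s\mid\mathbf x,0)}.\tag{1}$$
The denominator is generically nonzero since $W$ has a child in $\mathbf S$. Conversely, $D^*$ and the assignment rule determine the laws of both samples.

## 4. Learning Mechanisms with Unknown Direct Effects

### 4.1. Transparent Graphs

Fix an admissible DAG. Let $K=\{j:W\to Y_j\}$. Let $\mathbf A_j$ be the parents of $Y_j$ other than $W$, and call $\mathbf F_j=\mathbf A_j\cup\{Y_j\}$ its *family*. Let $\mathbf B\subseteq\mathbf Z$ consist of the parents of $W$, its children in $\mathbf S$, and the other parents of those children. For $J\subseteq[q]$, put
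$$\mathbf M(J)=\mathbf B\cup\bigcup_{j\in J\cap K}\mathbf F_j.$$
Thus $\mathbf M(K)$ is the Markov blanket of $W$. A *chain* is a nonempty subset of $K$ whose families are totally ordered by inclusion. Its *head* is the member with the smallest family.

**Definition 1 (Transparency).** A *cover* is an outcome $Y_c$, with $c$ in $K$ or not, such that $\mathbf M(K\setminus\{c\})\subseteq\mathbf A_c$.

A *double chain* is a partition $K=K_0\cup C_1\cup C_2$, where $K_0$ may be empty and $C_1,C_2$ are chains with heads $c,l$, such that $\mathbf M(K_0)\subseteq\mathbf A_c$ and
$$\text{(a) }\ \mathbf M(K_0)\subseteq\mathbf A_l\qquad\text{or}\qquad\text{(b) }\ Y_c\in\mathbf A_l.$$
The graph is *transparent* if it has neither a cover nor a double chain.

Both obstructions require an outcome that has all of $\mathbf B$ among its parents. A graph is therefore transparent whenever each outcome omits some variable of $\mathbf B$. Table 1 shows that transparency extends further.

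**Table 1.** Examples with $\mathbf Z=\{S\}$ and $W\to S$.

| Parents of $Y_1$ | Parents of $Y_2$ | Parents of $Y_3$ | Status |
|---|---|---|---|
| $W$ | | | transparent |
| $W,S$ | | | cover |
| $W,S$ | $W,S$ | | double chain (a) |
| $W,S$ | $W,Y_1$ | | double chain (b) |
| $W,S$ | $W,S$ | $W,Y_1,Y_2$ | transparent |

Transparency can be checked in polynomial time. Since case (a) is symmetric, we may assume that $c$ precedes $l$ in a topological order. Then $K_0=\{j\in K:\mathbf F_j\subseteq\mathbf A_c\}$, and for each pair $(c,l)$ the assignment of the remaining indices to the two chains is a 2-SAT problem.

### 4.2. The COMB-MIN Algorithm

Let $d(\mathcal G)$ be the maximal rank of the Jacobian of $D_{\mathcal G}$, which equals the dimension of its image. This is the two-sample version of the effective dimension of Geiger et al. (1996).

> **Algorithm 1: COMB-MIN**
>
> **Input:** $D^*$. **Output:** a set $\mathbf G$ of DAGs.
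>
> 1. List the admissible DAGs that *fit*, meaning that $D^*\in D_{\mathcal G}(\Theta_{\mathcal G})$.
> 2. Return the listed DAGs with the smallest $d(\mathcal G)$.

Write $\mathcal G^+$ for $\mathcal G$ with all edges $W\to Y_j$ added. Our main result is the following.

**Theorem 1 (Recovery without Surrogacy).** *Suppose Assumptions 1 and 2 hold and every variable other than $W$ has at least three levels.*

*(i) The set $\mathbf G$ contains $\mathcal G^*$, and $\mathcal G^+$ is Markov equivalent to $(\mathcal G^*)^+$ for every $\mathcal G\in\mathbf G$.*

*(ii) If $\mathcal G^*$ is transparent, then $\mathbf G$ is exactly the set of admissible DAGs Markov equivalent to $\mathcal G^*$. Moreover, $P_\theta=P^*$ whenever $\mathcal G\in\mathbf G$ and $D_{\mathcal G}(\theta)=D^*$.*

Proofs are in the Appendix. By part (i), all adjacencies other than the direct edges are recovered for every graph. Part (ii) gives the conclusion of AKM's theorem without surrogacy. The search ranges over all admissible graphs, so the competitors are not assumed to be transparent.

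Like AKM's theorem, Theorem 1 concerns population quantities. It has a consistent sample version.

**Proposition 1 (Consistency).** *Suppose Assumptions 1 and 2 hold and both samples are i.i.d. of size at least $n$. Estimate $D^*$ by plugging empirical frequencies into (1). In Step 1, list the graphs whose image lies within $n^{-1/4}$ of the estimate. Then the output equals $\mathbf G$ with probability tending to one.*

### 4.3. Transparency Is Necessary

To cover all methods, we let a method discard any null set of parameters.

**Definition 2 (Recoverability).** Fix the state spaces. A feature of a model is *recoverable at $\mathcal G^*$* if one can delete a null set from each $\Theta_{\mathcal G}$ so that any remaining model that shares its two-sample law with a remaining model on $\mathcal G^*$ also shares that feature.

Let $\tau_j=E[Y_j\mid\mathrm{do}(W=1)]-E[Y_j\mid\mathrm{do}(W=0)]$.

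**Theorem 2 (Impossibility).** *Let $\mathcal G^*$ be admissible.*

*(i) If $\mathcal G^*$ has a cover, its Markov equivalence class is not recoverable, whatever the state spaces.*

*(ii) Suppose $\mathcal G^*$ has a double chain, labeled so that $c$ precedes $l$ in a topological order, and $\|Y_c\|\ge3$. If (a) holds, or if $2\|Y_c\|>\|\mathbf A_c\setminus\mathbf A_l\|$, then $\tau_c$ is not recoverable, even when $\mathcal G^*$ is known.*

The inequality in (ii) holds once $Y_c$ has enough levels. The two theorems therefore combine into an exact criterion.

**Corollary 1.** *An admissible graph is transparent if and only if its equivalence class and all long-term effects are recoverable on every state space that gives each variable other than $W$ at least three levels.*

## 5. Long-term Treatment Effect Identification without Surrogacy

Once $P^*$ is known, back-door adjustment gives
$$\tau_j=\sum_{\mathbf x}P^*(\mathbf x)\big(E^*[Y_j\mid\mathbf x,W=1]-E^*[Y_j\mid\mathbf x,W=0]\big).$$
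Under Theorem 1(ii), every effect is thus point identified, however large the equivalence class. We now give a way to compute $P^*$ that avoids a search over graphs and allows binary variables.

> **Algorithm 2: COMB-MIX**
>
> **Input:** $D^*$. **Initialization:** $\mathbf N=\mathbf Z$, so that $P^*(\mathbf n,w)$ is known.
>
> 1. Compute $\rho(\mathbf n)=P^*(W=1\mid\mathbf n)$. A *probe* is a set $\mathbf T$ of one or two variables on each of which $\rho$ depends.
> 2. An outcome $Y\notin\mathbf N$ *passes* $\mathbf T$ if, for each $y$ and each value of $\mathbf N\setminus\mathbf T$, the probability $P^*(y\mid\mathbf n)$ is affine in $\rho(\mathbf n)$ as $\mathbf T$ varies. If $\|\mathbf T\|=2$, it must be constant.
> 3. Take the first probe whose set $\mathbf U$ of passing outcomes is nonempty. If there is none, stop without an answer. For each $\mathbf n$, obtain $\tilde{\mathbf n}$ by changing one variable of $\mathbf T$, and set
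> $$P^*(\mathbf u\mid\mathbf n,w)=P^*(\mathbf u\mid\mathbf n)+\big(w-\rho(\mathbf n)\big)\frac{P^*(\mathbf u\mid\mathbf n)-P^*(\mathbf u\mid\tilde{\mathbf n})}{\rho(\mathbf n)-\rho(\tilde{\mathbf n})}.\tag{2}$$
> 4. Add $\mathbf U$ to $\mathbf N$. If outcomes remain, go to Step 1.
> 5. Run the PC algorithm (Spirtes et al. 2000) on the joint law. Return the law and the admissible DAGs in the resulting class.

**Theorem 3 (Closed-Form Recovery).** *Suppose Assumptions 1 and 2 hold, with arbitrary numbers of levels.*

*(i) If COMB-MIX returns an answer, that answer is $P^*$ and the set of admissible DAGs Markov equivalent to $\mathcal G^*$.*

*(ii) It returns an answer if, in some topological order of the outcomes, the set $\mathbf M([j-1])\setminus\mathbf A_j$ has at least three joint levels for every $j\in K$ and is nonempty for every $j\notin K$.*

*(iii) If $q=1$ or $K=\emptyset$, the condition in (ii) is necessary for the equivalence class to be recoverable.*

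## 6. Discussion and Conclusions

For transparent graphs and generic parameters, the two samples reveal which outcomes the treatment affects directly, and by how much. This changes what is worth measuring. A short-term response with no lasting consequence is not a mediator, yet it can make a direct effect identifiable.

The results have limits. They retain causal sufficiency and strengthen faithfulness to genericity. COMB-MIN is an exhaustive search, and its consistency is pointwise. Corollary 1 concerns joint recovery of the class and the effects across state spaces. It does not settle every fixed state space, particularly with binary variables, and it does not say when the class alone is recoverable despite a double chain. We have not reanalyzed the Uganda data.

## References

Allman, E. S., C. Matias, J. A. Rhodes. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* **37** 3099–3132.

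Allman, E. S., J. A. Rhodes, E. Stanghellini, M. Valtorta. 2015. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference* **3** 189–205.

Anandkumar, A., D. Hsu, F. Huang, S. Kakade. 2012. Learning mixtures of tree graphical models. *NeurIPS*.

Anderer, A., N. Kaynar, D. Mitrofanov. 2026. Redesigning policies for lasting impact with causal graphs: Evidence from Uganda's Youth Opportunities Program. Working paper.

Athey, S., R. Chetty, G. W. Imbens, H. Kang. 2025. The surrogate index. *Review of Economic Studies*, rdaf087.

Bang, C. W., V. Didelez. 2025. Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. arXiv:2503.21526.

Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

Cross, P. J., C. F. Manski. 2002. Regressions, short and long. *Econometrica* **70** 357–368.

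Geiger, D., D. Heckerman, C. Meek. 1996. Asymptotic model selection for directed networks with hidden variables. *UAI*.

Gordon, S. L., B. Mazaheri, Y. Rabani, L. J. Schulman. 2023. Causal inference despite limited global confounding via mixture models. arXiv:2112.11602.

Hall, P., X.-H. Zhou. 2003. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics* **31** 201–224.

Huang, B., K. Zhang, M. Gong, C. Glymour. 2020. Causal discovery from multiple data sets with non-identical variable sets. *AAAI*.

Hung, T.-C., Y.-C. Chen. 2026. The proximal surrogate index. arXiv:2601.17712.

Kruskal, J. B. 1977. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and Its Applications* **18** 95–138.

Liu, J., A. Ghassami. 2026. Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.

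Mazaheri, B., S. Gordon, Y. Rabani, L. Schulman. 2026. Causal discovery in mixtures of populations. *UAI*. arXiv:2311.07454.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. *UAI*.

Spirtes, P., C. Glymour, R. Scheines. 2000. *Causation, Prediction, and Search*. MIT Press.

Stanghellini, E., B. Vantaggi. 2013. Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli* **19** 1920–1937.

Tian, J., J. Pearl. 2002. On the testable implications of causal models with hidden variables. *UAI*.

Tillman, R. E., P. Spirtes. 2011. Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. *AISTATS*.

# Appendix

## A. Generic Parameters

We repeatedly use *specialization*: a rational function over $\mathbb Q$ that vanishes at a generic $\theta$ vanishes identically. To disprove such an equality at a generic point, it therefore suffices to find tables, possibly with zero entries, at which it fails. Almost all tables for a DAG are faithful to it (Meek 1995), so specialization shows that generic models are faithful.

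Write $\mu_j(y_j\mid\mathbf a_j,w)$ for the table of $Y_j$. It is free of $w$ if $j\notin K$. For any $J\subseteq[q]$, define the following functions of $(\mathbf z,\mathbf y)$:
$$Q_{J,w}=P(\mathbf z,w)\prod_{j\in J}\mu_j(y_j\mid\mathbf a_j,w),\qquad Q_J=Q_{J,0}+Q_{J,1},\qquad \rho_J=\frac{Q_{J,1}}{Q_J},\qquad r_J=\frac{Q_{J,1}}{Q_{J,0}}.$$

**Lemma 1.** *The function $\rho_J$ depends only on $\mathbf M(J)$. At generic $\theta$, changing any one variable of $\mathbf M(J)$ changes its value.*

*Proof.* The odds $r_J$ is a product of ratios of a table at $w=1$ to the same table at $w=0$. There is one ratio for $W$, one for each of its children in $\mathbf S$, and one for each $j\in J\cap K$. Their arguments make up $\mathbf M(J)$. Any one ratio can be made to differ at two given values of its arguments while all other ratios equal one. Now apply specialization. □

**Lemma 2.** *If $D_{\mathcal G}(\theta)=D^*$, then $d(\mathcal G)\ge d(\mathcal G^*)$. If equality holds, then $\theta$ is a limit of generic points $\theta'$ with $D_{\mathcal G}(\theta')=D^*$.*

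*Proof.* By the Jacobian criterion for algebraic independence, $D^*$ has $d=d(\mathcal G^*)$ algebraically independent coordinates, while any $d(\mathcal G)+1$ coordinates of $D_{\mathcal G}$ satisfy a polynomial relation over $\mathbb Q$. This gives the inequality.

Suppose equality holds, and let $\Phi:\Theta_{\mathcal G}\to\mathbb R^d$ consist of those $d$ coordinates of $D_{\mathcal G}$. By the Sard and Tarski–Seidenberg theorems, the critical values of $\Phi$ form a null semialgebraic set defined over $\mathbb Q$. They therefore lie in the zero set of a nonzero rational polynomial, so $\theta$ is a regular point.

Near $\theta$, the fiber of $\Phi$ is parametrized by $\dim\Theta_{\mathcal G}-d$ of the parameter coordinates. The map $D_{\mathcal G}$ is constant on this local fiber, because its rank is at most $d$. Choose the parametrizing coordinates algebraically independent over $\mathbb Q(\Phi(\theta))$, as close to those of $\theta$ as desired. The resulting point has full transcendence degree and is thus generic. □

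**Lemma 3.** *Let $f(t,u)$ and $g(t,v)$, for $t,u,v\in\mathbb Z_3$, be 18 algebraically independent reals, and put $r=fg$. Let $p_t,b_t,e_t$ be real. Suppose that, for each $(u,v)$,*
$$p_t(1-r)+b_tg+e_tf$$
*is an affine function of $r$ as $t$ varies. Then $b_t=e_t=0$ for all $t$.*

*Proof.* Each pair $(u,v)$ gives a vanishing $3\times3$ determinant. These are nine linear equations in the nine unknowns $(p,b,e)$. Constant $p$ with $b=e=0$ is always a solution. It suffices to find one choice of $f,g$ with no other solution, since the system then has rank eight at every algebraically independent choice.

Take $f(t,u)=1$ for $u\ne t$ and $f(t,t)=0$. Take $g(t,v)=0,1,-1$ for $v-t=0,1,2$, respectively. Put $h_t=p_t+e_t$. The pairs $(u,u+1)$, $(u,u+2)$, and $(u,u)$ give
$$p_u+b_u=h_{u+1},\qquad p_u-b_u=h_{u+2},$$
$$2p_u=2p_{u+1}-b_{u+1}+b_{u+2}+e_{u+1}+e_{u+2}.$$
The first two equations yield $p_u=(h_{u+1}+h_{u+2})/2$ and $b_u=(h_{u+1}-h_{u+2})/2$. Hence $b_{u+2}-b_{u+1}=h_u-p_u=e_u$ and $\sum_te_t=0$. The third equation becomes $p_u=p_{u+1}$. So $p$ and $h$ are constant, and $b=e=0$. □

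## B. Comparing Models with the Same Two-Sample Law

In this appendix, every variable other than $W$ has at least three levels. Let $(\mathcal G,\theta)$ and $(\mathcal G',\theta')$ be generic models with the same two-sample law and with joint laws $P$ and $P'$. The sets $K,\mathbf A_j,\mathbf F_j,\mathbf M(J)$ refer to $\mathcal G$. Index the outcomes in a topological order of $\mathcal G$, and put $\mathbf N_j=\mathbf Z\cup\{Y_1,\dots,Y_j\}$.

**Lemma 4.** *Let $T\in\mathbf N_{j-1}\setminus\mathbf A_j$ and $\mathbf C=\mathbf N_{j-1}\setminus\{T\}$. Then $\mathbf C\cup\{W\}$ d-separates $T$ and $Y_j$ in $\mathcal G'$.*

*Proof.* For fixed $\mathbf c$, the matrix
$$P'(t,y_j,\mathbf c)=P(t,y_j,\mathbf c)=\sum_wP(t,\mathbf c,w)\,\mu_j(y_j\mid\mathbf a_j,w)$$
has rank at most two. By specialization, the rank bound holds for all tables on $\mathcal G'$.

Suppose there is an open path from $T$ to $Y_j$, and take one with the fewest colliders. Its last vertex in $\mathbf Z\cup\{W\}$, if any, points to an outcome. That vertex is not a collider, so it must be $T$. Thus all other vertices are outcomes.

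We use the standard construction from completeness proofs for d-separation (see Meek 1995). From each collider, take a shortest directed path to $\mathbf C$. These directed paths meet neither one another nor the rest of the open path, since rerouting through a first meeting point would give an open path with fewer colliders.

Let each source on the open path be uniform on three levels, and let its other noncolliders and endpoints copy their parent on the path. Let each collider record whether its two parents on the path agree, and copy this record along its directed path to $\mathbf C$. Make all other variables constant. At the value $\mathbf c$ that records agreement everywhere, the matrix has three positive diagonal entries and no other nonzero entries. It has rank three, a contradiction. □

By Lemma 4 and positivity, $P'(y_j\mid\mathbf n_{j-1},w)$ is a function $\mu'_j(y_j\mid\mathbf a_j,w)$. Define $Q'_{J,w},Q'_J,\rho'_J,r'_J$ from these functions as in Appendix A. Call $J$ *matched* if $Q'_J=Q_J$. Every $[j]$ is matched, since $Q_{[j]}$ is the law of $\mathbf N_j$. Also $\rho'_\emptyset=\rho_\emptyset$.

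**Lemma 5.** *Let $J$ and $J\cup\{j\}$ be matched, where $j\notin J$ and $Y_j$ is not a parent of any outcome in $J$. Suppose $\mathbf M(J)\not\subseteq\mathbf A_j$.*

*(i) If $\rho'_J=\rho_J$, then $\rho'_{J\cup\{j\}}=\rho_{J\cup\{j\}}$.*

*(ii) If $j\in K$, then $\rho'_J=\alpha+\beta\rho_J$, where $\alpha,\beta$ depend only on $\mathbf A_j$ and $\beta$ is nowhere zero.*

*(iii) If $j\in K$, then $\rho'_J$ depends only on $\mathbf M(J)$.*

*Proof.* Choose $T\in\mathbf M(J)\setminus\mathbf A_j$. Abbreviate $\mu_{j,w}=\mu_j(y_j\mid\mathbf a_j,w)$. Dividing $Q_{J\cup\{j\}}$ by $Q_J$ in both models gives
$$\mu_{j,0}+\rho_J(\mu_{j,1}-\mu_{j,0})=\mu'_{j,0}+\rho'_J(\mu'_{j,1}-\mu'_{j,0}).\tag{3}$$
Varying $T$ changes $\rho_J$, by Lemma 1, and leaves the four table entries fixed. If $\rho'_J=\rho_J$, this forces $\mu'_j=\mu_j$, which proves (i).

If $j\in K$, then $\mu_{j,1}\ne\mu_{j,0}$ by genericity. The left side of (3) varies with $T$, so $\mu'_{j,1}\ne\mu'_{j,0}$. Fixing $y_j$ and solving for $\rho'_J$ proves (ii).

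For (iii), take two configurations that agree on $\mathbf M(J)$, and any three levels $t_1,t_2,t_3$ of $T$. Let $x_k$ and $\tilde x_k$ be the values of $r'_J$ at the two configurations with $T$ set to $t_k$. By (ii) and Lemma 1, the $x_k$ are distinct, and so are the $\tilde x_k$. Also by (ii), the ratio
$$\frac{\rho'_J(t_1)-\rho'_J(t_2)}{\rho'_J(t_1)-\rho'_J(t_3)}$$
equals the corresponding ratio for $\rho_J$, so it is the same at both configurations. This says that, at $\gamma=1$,
$$\frac{(x_1-x_2)(1+\gamma x_3)}{(x_1-x_3)(1+\gamma x_2)}=\frac{(\tilde x_1-\tilde x_2)(1+\gamma\tilde x_3)}{(\tilde x_1-\tilde x_3)(1+\gamma\tilde x_2)}.\tag{4}$$
This equality is a rational relation in the generic parameter $\theta'$, so it holds identically. Multiply the odds in every row of the table of $W$ by $\gamma>0$. This leaves every $\mu'_i$ unchanged and multiplies $r'_J$ by $\gamma$. Hence (4) holds for all $\gamma>0$. Comparing the poles of its two sides gives $x_2=\tilde x_2$. Since $t_2$ was arbitrary, (iii) follows. □

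**Proposition 2.** *If $\mathcal G$ is transparent, then $P'=P$.*

*Proof.* Let $\kappa=\max K$, with $\kappa=0$ if $K=\emptyset$. It suffices to prove $\rho'_{[\kappa]}=\rho_{[\kappa]}$. Indeed, for $j>\kappa$ we have $\mathbf M([j-1])=\mathbf M(K)\not\subseteq\mathbf A_j$, because there is no cover. Lemma 5(i) then gives $\rho'_{[q]}=\rho_{[q]}$, and $[q]$ is matched, so $P'=P$. We may therefore assume $K\ne\emptyset$.

*Step 1: reordering the children of $W$.* Let $\nu$ be the largest index in $[\kappa]\setminus K$ for which $\mu'_\nu$ depends on $w$, with $\nu=0$ if there is none. For $j\notin K$ with $\nu<j<\kappa$, both $\mu_j$ and $\mu'_j$ equal $P(y_j\mid\mathbf n_{j-1})$.

Call an ordering $j_1,\dots,j_m$ of $K\setminus[\nu]$ *proper* if no outcome in it is a parent of an earlier one. Put $J_i=[\nu]\cup\{j_1,\dots,j_i\}$. Every $J_i$ is matched. To see this, divide $Q_{[\kappa]}=Q'_{[\kappa]}$ by the common tables just described, as in Tian and Pearl (2002), and then sum out $Y_{j_m},Y_{j_{m-1}},\dots$ in turn. The division does not change $\rho$ or $\rho'$, so our goal is $\rho'_{J_m}=\rho_{J_m}$.

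Call position $i$ *masked* if $\mathbf M(J_{i-1})\subseteq\mathbf A_{j_i}$. Lemma 5 applies at every unmasked position. Choose a proper ordering whose last masked position $\sigma$ is as small as possible, with $\sigma=0$ if no position is masked. By Lemma 5(i), it suffices to prove $\rho'_{J_i}=\rho_{J_i}$ for one $i\ge\sigma$.

*Step 2: the case $\sigma=0$.* By Lemma 5(iii) at position 1, $r'_{[\nu]}$ depends only on $\mathbf M([\nu])$. If $\nu>0$, this set omits $Y_\nu$. Then $\mu'_{\nu,1}/\mu'_{\nu,0}$ is constant in $y_\nu$, so it equals one, contrary to the choice of $\nu$. Thus $\nu=0$ and $J_0=\emptyset$, and we can take $i=0$.

*Step 3: building two chains.* Now let $\sigma>0$, $c=j_\sigma$, and $K_0=J_{\sigma-1}\cap K$. Then $\mathbf M(K_0)\subseteq\mathbf A_c$ and $\mathbf M(J_\sigma)=\mathbf F_c$. We have $\sigma<m$, since otherwise $Y_c$ is a cover. Put $l=j_{\sigma+1}$.

Suppose $Y_c\notin\mathbf A_l$ and $\mathbf M(K_0)\not\subseteq\mathbf A_l$. Exchanging $c$ and $l$ then gives a proper ordering in which position $\sigma$ is unmasked. Position $\sigma+1$ is also unmasked, because $Y_l\notin\mathbf A_c$. Later positions are unaffected, which contradicts minimality. Hence (a) or (b) of Definition 1 holds.

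Start with $C_1=\{c\}$ and $C_2=\{l\}$. Go through $j_{\sigma+2},j_{\sigma+3},\dots$, appending each index to a chain whose largest family is contained in its own. Since there is no double chain, this process fails at some $j=j_{i+1}$ with $i>\sigma$. Put $J=J_i$, and let $\mathbf F$ and $\tilde{\mathbf F}$ be the largest families of $C_1$ and $C_2$ at that point. Then
$$\mathbf F\not\subseteq\mathbf A_j,\qquad\tilde{\mathbf F}\not\subseteq\mathbf A_j,\qquad\mathbf M(J)=\mathbf F\cup\tilde{\mathbf F}.$$
The two families are incomparable. One of them is $\mathbf F_{j_i}$, and $Y_{j_i}$ is not in the other. If $\mathbf F_{j_i}$ contained the other, position $i$ would be masked.

*Step 4: two factorizations.* Define
$$\phi_w=\frac{Q_{J_\sigma,w}}{Q_{J_\sigma}}\prod_{k\in C_1\setminus\{c\}}\mu_{k,w},\qquad\psi_w=\prod_{k\in C_2}\mu_{k,w},$$
and define $\phi',\psi'$ in the same way. By Lemma 5(iii) at position $\sigma+1$, $\rho'_{J_\sigma}$ depends only on $\mathbf F_c$. So $\phi,\phi'$ are $\mathbb R^2$-valued functions of $\mathbf F$, and $\psi,\psi'$ are functions of $\tilde{\mathbf F}$. Since $J_\sigma$ and $J$ are matched, $\phi^\top\psi=\phi'^\top\psi'$.

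Put $f=\phi_1/\phi_0$ and $g=\psi_1/\psi_0$, so that $r_J=fg$. The entries of $f$ and $g$ are jointly algebraically independent. Indeed, each of $f,g$ contains as a factor the ratio $\mu_{k,1}/\mu_{k,0}$ for the last member $k$ of its chain. This ratio can be any positive table whose rows each have entries on both sides of one. So $(f,g)$ ranges over a set with nonempty interior, and specialization applies.

Fix a value of $\mathbf I=\mathbf F\cap\tilde{\mathbf F}$. The matrix $\phi^\top\psi$, indexed by $\mathbf F\setminus\mathbf I$ and $\tilde{\mathbf F}\setminus\mathbf I$, has rank two because $f$ and $g$ are nonconstant. Its two factorizations therefore satisfy $\phi'=\Lambda\phi$ and $\psi'=\Lambda^{-\top}\psi$ for an invertible $\Lambda$. It follows that $\phi'_1\psi'_1=\phi^\top\Pi\psi$, where $\Pi$ depends only on $\mathbf I$ and has rank one and trace one. Write
$$\Pi=\begin{pmatrix}p&b\\e&1-p\end{pmatrix},\qquad p(1-p)=be.$$
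With $r=fg$, we obtain
$$(1+r)\rho'_J=r+p(1-r)+bg+ef.\tag{5}$$
Lemma 5(ii), applied to $J$ and $j$, turns this into
$$p(1-r)+bg+ef=\alpha+(\alpha+\beta-1)r,\tag{6}$$
where $\alpha,\beta$ depend only on $\mathbf A_j$.

*Step 5: $b=e=0$.* Suppose first that $\mathbf I\subseteq\mathbf A_j$. Choose $U\in\mathbf F\setminus\mathbf A_j$ and $V\in\tilde{\mathbf F}\setminus\mathbf A_j$, and fix all other variables. The coefficients in (6) are then constant, while $f$ varies with $U$ alone and $g$ with $V$ alone. The functions $1,f,g,fg$ are linearly independent, so $b=e=0$.

Otherwise, choose $T\in\mathbf I\setminus\mathbf A_j$, $U\in\mathbf F\setminus\mathbf I$, and $V\in\tilde{\mathbf F}\setminus\mathbf I$. Restrict each to any three levels, and fix all other variables. Now $p,b,e$ depend only on $T$, while $\alpha,\beta$ do not depend on $T$. Lemma 3 applied to (6) gives $b=e=0$.

*Step 6: fixing the labels.* We now have $p\in\{0,1\}$. By (5), $Q'_{J,1}=Q_{J,1}$ where $p=0$, and $Q'_{J,1}=Q_{J,0}$ where $p=1$. Fix $\mathbf z$ and the outcomes outside $J$, and let $\Sigma$ be the set of values of the outcomes in $J$ at which $p=1$. Summing either $Q_{J,1}$ or $Q'_{J,1}$ over the outcomes in $J$, in reverse topological order, gives $P(\mathbf z,1)$. Hence
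$$\sum_{\Sigma}(Q_{J,0}-Q_{J,1})=0.$$
If $\Sigma$ is nonempty, the left side is a polynomial in $\theta$ that is positive when $W\equiv0$ and all other tables are positive. This contradicts genericity. So $p=0$ everywhere, and $\rho'_J=\rho_J$. □

## C. Proofs

*Proof of Theorem 1.* By Lemma 2, $\mathcal G^*\in\mathbf G$, and each $\mathcal G\in\mathbf G$ has a generic parameter with two-sample law $D^*$.

(i) Apply Lemma 4 with $\mathcal G^*$ as the first graph and $\mathcal G$ as the second. The resulting d-separations persist in $\mathcal G^+$, because $W$ is conditioned on and every added edge points out of $W$. The two graphs also induce Markov equivalent graphs on $\mathbf Z\cup\{W\}$, since $P^*(\mathbf z,w)$ is faithful to both. Hence every positive law that factorizes according to $\mathcal G^+$ factorizes according to $(\mathcal G^*)^+$. The reverse holds by symmetry. Taking faithful laws shows that the two graphs have the same d-separations.

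(ii) Let $\mathcal G\in\mathbf G$. Proposition 2 gives $P_\theta=P^*$ for every generic $\theta$ with $D_{\mathcal G}(\theta)=D^*$. Faithfulness then shows that $\mathcal G$ is Markov equivalent to $\mathcal G^*$. By Lemma 2 and continuity, $P_\theta=P^*$ also holds for every nongeneric solution. Conversely, an admissible graph Markov equivalent to $\mathcal G^*$ has the same positive laws. It therefore fits and has the same dimension. □

*Proof of Proposition 1.* We use three facts about a semialgebraic set of dimension $d$ defined over $\mathbb Q$ (Bochnak et al. 1998, Chapter 2). Its points have transcendence degree at most $d$. Its closure is again such a set, of dimension $d$. The points added by taking the closure form such a set of dimension less than $d$.

The point $D^*$ has transcendence degree $d(\mathcal G^*)$. It is therefore at positive distance from the image of every $\mathcal G\notin\mathbf G$ with $d(\mathcal G)\le d(\mathcal G^*)$. The estimation error is $O_P(n^{-1/2})$, and there are finitely many graphs. With probability tending to one, none of these graphs is listed and every member of $\mathbf G$ is listed. □

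*Proof of Theorem 2.* (i) Let $\mathcal G_1$ and $\mathcal G_0$ be $\mathcal G^*$ with and without the edge $W\to Y_c$. One of them is $\mathcal G^*$, and their skeletons differ. For $\theta\in\Theta_{\mathcal G_1}$, the function $\rho=\rho_{[q]\setminus\{c\}}$ depends only on $\mathbf A_c$, and
$$P_\theta(\mathbf z,\mathbf y)=Q_{[q]\setminus\{c\}}\big((1-\rho)\mu_{c,0}+\rho\mu_{c,1}\big).$$
Let $\Psi:\Theta_{\mathcal G_1}\to\Theta_{\mathcal G_0}$ replace the table of $Y_c$ by the last factor and keep all other tables. It preserves the two-sample law. It is a submersion, so preimages of null sets are null. Whatever null sets are deleted, some pair $\theta,\Psi(\theta)$ remains.

(ii) Suppose $\tau_c$ is a function of $D_{\mathcal G^*}$ outside a null set. Near a point of maximal Jacobian rank, choose coordinates in which $D_{\mathcal G^*}$ is a projection. Fubini's theorem and smoothness show that the derivative of $\tau_c$ vanishes along its fibers. Points of maximal rank are dense. It therefore suffices to find, through each point of a nonempty open set, a smooth curve along which the two-sample law is constant and $\tau_c$ has nonzero derivative.

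Put $\pi_1=\rho_{K_0}$, $\pi_0=1-\pi_1$, and $u_w=\pi_w\mu_{c,w}$. Suppose $\alpha,\beta$ are functions of $\mathbf A_l\cap\mathbf F_c$ such that $\delta=\alpha u_0+\beta u_1$ satisfies
$$\sum_{y_c}\delta(y_c,\mathbf a_c)=0\quad\text{for every }\mathbf a_c.\tag{7}$$
Define
$$\Lambda_\varepsilon=I+\varepsilon\begin{pmatrix}-\alpha&-\beta\\\alpha&\beta\end{pmatrix}.$$
Its columns sum to one, so $\Lambda_\varepsilon^{-\top}$ fixes $(1,1)^\top$. Also $\Lambda_\varepsilon u=u+\varepsilon(-\delta,\delta)^\top$.

Starting from $\phi^{(1)}=u$, obtain $\phi^{(2)},\phi^{(3)},\dots$ by multiplying coordinatewise by the successive tables of $C_1\setminus\{c\}$. Starting from $\psi^{(0)}=(1,1)^\top$, obtain $\psi^{(1)},\psi^{(2)},\dots$ in the same way from $C_2$. Each product is a function of the family of its last outcome, and summing out that outcome gives the previous product.

The same properties hold for $\Lambda_\varepsilon\phi^{(k)}$ and $\Lambda_\varepsilon^{-\top}\psi^{(k)}$. This is because $\mathbf A_l\cap\mathbf F_c$ lies in every family of both chains and contains no outcome of either chain except possibly $Y_c$. By (7), summing $Y_c$ out of $\Lambda_\varepsilon u$ gives $\pi$. For small $\varepsilon$, the ratios of successive transformed products, starting with $(\Lambda_\varepsilon u)_w/\pi_w$, are thus positive tables on $\mathcal G^*$.

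Keep all other tables. Then $P(\mathbf z,w)$ is unchanged. The chain tables enter $P(\mathbf z,\mathbf y)$ only through the inner product of the last $\phi$ and the last $\psi$, which is also unchanged. No proper ancestor of $Y_c$ has a new table, so
$$\frac{d\tau_c}{d\varepsilon}=\sum_{\mathbf a_c}\omega(\mathbf a_c)\sum_yy\,\delta(y,\mathbf a_c),\qquad\omega(\mathbf a_c)=\sum_w\frac{P(\mathbf a_c\mid\mathrm{do}(w))}{\pi_w}>0.\tag{8}$$

In case (a), take $\alpha=-\pi_1$ and $\beta=\pi_0$. Then $\delta=\pi_0\pi_1(\mu_{c,1}-\mu_{c,0})$ satisfies (7). The derivative (8) is positive on the open set where $W$ raises the mean of $Y_c$ at every $\mathbf a_c$.

Now suppose (a) fails, so that $Y_c\in\mathbf A_l$. Let $\alpha,\beta$ vanish except at one value of $\mathbf A_l\cap\mathbf A_c$. This leaves $2k$ unknowns, where $k=\|Y_c\|$. Condition (7) has $n<2k$ rows
$$R_t=\big(u_0(\cdot,t),u_1(\cdot,t)\big),$$
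indexed by the values $t$ of $\mathbf A_c\setminus\mathbf A_l$. We show that these rows and the linear form (8) are independent on an open dense set of parameters. Since independence is the nonvanishing of a minor, one example suffices, and its table $\mu_c$ may have arbitrary real rows that sum to one.

Take the other tables generic. Since (a) fails, Lemma 1 gives two values of $t$ with different $\pi_1$. In $\mathbb R^k\times\mathbb R^k$, put
$$e_0=(1,0)_y,\qquad e_1=(0,1)_y,\qquad\xi=(y,0)_y,\qquad\tilde\xi=(y^2,0)_y.$$
These vectors are independent because $k\ge3$. We choose each $R_t$ subject to
$$R_t\cdot e_w=\pi_w(t),\qquad R_t\cdot\xi=0,\qquad R_t\cdot\tilde\xi>0.$$
The choices form a nonempty open subset of a translate of $L=\{e_0,e_1,\xi\}^\perp$, which has dimension $2k-3$.

Start with two rows having different $\pi_1$. They are independent modulo $L$. At each later step, the previous rows span at most $2k-2$ dimensions, so their span cannot contain $L$. The next row can therefore be chosen outside that span. Finally, $\xi$ is annihilated by every row, whereas (8) evaluated at $\xi$ equals $\sum_t\omega(t)R_t\cdot\tilde\xi>0$. This proves independence. On an open dense set, (7) thus has a solution for which (8) is nonzero. □

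*Proof of Theorem 3.* (i) We show by induction that $\mathbf N\cup\{W\}$ is ancestral in $\mathcal G^*$ and that its computed law is correct. Let $J$ index the outcomes in $\mathbf N$. Then $\rho=\rho_J$, which depends exactly on $\mathbf M(J)$ by Lemma 1.

For a probe $\mathbf T$, put $\mathbf T^\dagger=\mathbf T$ if $\|\mathbf T\|\ge3$, and $\mathbf T^\dagger=\mathbf T\cup\{W\}$ otherwise. Call $Y\notin\mathbf N$ *reached* if it ends a directed path that starts in $\mathbf T^\dagger$ and then stays outside $\mathbf N\cup\{W\}$. We claim that an outcome passes if and only if it is not reached.

Let $\mathbf U_0$ be the set of unreached outcomes outside $\mathbf N$. Their parents lie in $\mathbf U_0\cup((\mathbf N\cup\{W\})\setminus\mathbf T^\dagger)$. So $\mathbf N\cup\{W\}\cup\mathbf U_0$ is ancestral, and $P^*(\mathbf u_0\mid\mathbf n,w)$ is free of $\mathbf T^\dagger$. Averaging over $w$ shows that every member of $\mathbf U_0$ passes and that (2) holds for $\mathbf U_0$.

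Now suppose a reached outcome $Y$ passes. Passing is the vanishing of differences, or of determinants with rows $(1,\rho(\mathbf n),P^*(y\mid\mathbf n))$. By specialization, these also vanish if we keep the tables on $\mathbf N\cup\{W\}$ and let the path copy a binary signal to $Y$.

If the path starts at $W$, then $\|\mathbf T\|=2$, and we can make $P(y\mid\mathbf n)=\rho(\mathbf n)$. This is not constant. If the path starts at $T\in\mathbf T$, we can make $P(y\mid\mathbf n)$ the indicator of one level of $T$. This is not constant either. When $\|\mathbf T\|\ge3$, the indicator agrees at two values of $\mathbf T$ that differ in one coordinate, and $\rho$ differs there, so the indicator is not affine in $\rho$. Each case is a contradiction.

Thus $\mathbf U=\mathbf U_0$, which completes the induction. Step 5 is correct by faithfulness.

(ii) Let $Y_j$ be the first outcome outside $\mathbf N$ in the given order. All its parents lie in $\mathbf N\cup\{W\}$, and $\mathbf M([j-1])\subseteq\mathbf M(J)$. The hypothesis supplies a probe disjoint from $\mathbf A_j$, with at least three joint levels if $j\in K$. Then $Y_j$ is not reached, so it passes and the algorithm continues.

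(iii) If the condition fails, there is a cover and Theorem 2(i) applies, except in one case. In that case $q=1$, $K=\{1\}$, and $\mathbf B\setminus\mathbf A_1=\{T\}$ with $T$ binary. Let $\mathcal G_0$ replace $W\to Y_1$ by $T\to Y_1$. The map $\Psi$ from the proof of Theorem 2(i) sends $\Theta_{\mathcal G^*}$ to $\Theta_{\mathcal G_0}$ and preserves the two-sample law. It is a submersion wherever changing $T$ always changes $\rho_\emptyset$, which holds on an open dense set. The same null-set argument shows that the class is not recoverable. □
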